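\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,enumerate,geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{result}{Result}
\def\xb{{\bf x}}
\def\zb{{\bf z}}
\def\Gb{{\bf G}}
\def\E{{\rm E}}
\def\lambdab{\boldsymbol{\lambda}}
\def\thetab{\boldsymbol{\theta}}
\def\xib{\boldsymbol{\xi}}
\def\ph{\widehat{p}}
\def\Nh{\widehat{N}}
\def\Yh{\widehat{Y}}
\DeclareMathOperator{\logit}{logit}

\title{The Tail Exponent of Nonresponse Weights Estimated via Maximum Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverses of estimated response probabilities are sometimes very large. We ask how large they can be when the logistic response model is correct and the true probabilities stay away from 0 and 1. No condition is placed on the auxiliary variables. Our contributions are: 1) under maximum likelihood, the worst-case probability that some weight exceeds $t$, over all samples of all sizes, is $t^{-\kappa+o(1)}$ for an explicit $\kappa\in(1,2]$, and $\kappa=2$ only when all response probabilities equal one half; 2) using the design weights in the likelihood divides this exponent by the ratio of the largest to the smallest design weight; 3) the moments of the error of the reweighted estimator have the usual order below the exponent and can grow exponentially with the sample size above it, as the mean squared error does with a lognormal auxiliary variable and uniform response above one half; and 4) unweighted maximum likelihood followed by a ratio adjustment has mean squared error $O(1/n)$ for all auxiliary variables. Direct calibration has no such guarantee, and we find the exact range of design weights for which the design weighted likelihood retains the exponent of this rate.
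\end{abstract}

\section{Introduction}

The Nonresponse Weighting Adjusted (NWA) estimator of a total divides the design weight of each respondent by an estimated response probability. The probabilities usually come from a logistic model, fitted by Maximum Likelihood Estimation (MLE) or by calibration. \citet{kim} linearize the estimator obtained with MLE and show that the linearized version is at least as efficient as the estimator that uses the true probabilities. \citet{hasler} places calibration in the same framework and compares the two methods.

One point of that comparison lies outside the reach of linearization: extreme weights. \citet{hasler} explains how they can arise, observes them in simulations for MLE under a misspecified model, and recalls that a preliminary MLE step is nevertheless recommended as a way to avoid them \citep[see][]{haziza}. She also notes the lack of a general theory on whether the design weights should enter the likelihood, a choice debated for response homogeneity groups by \citet{little} and \citet{kott}. This suggests a question. \emph{If the response model is correct, how extreme can the weights of each method be, and what do they do to the moments of the estimator itself?}

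Earlier work mostly traces large weights to other causes. One is misspecification \citep{kang}, against which calibration offers some protection \citep{tan}. Another is the presence of true probabilities close to zero \citep{khan,ma}. The web appendix of \citet{busso} discusses the existence of moments of the estimators studied there. For a correct model with probabilities bounded away from 0 and 1, the closest work known to us is \citet{su}. It gives a finite-sample expansion of the estimator that holds with high probability for sub-Gaussian covariates with nonsingular Fisher information. \citet{clm} give sharp bounds on the logistic risk of the MLE under regular random designs. \citet{cpz} allow arbitrary covariates and determine the worst-case quantiles of the likelihood ratio statistic. These results do not give the tail of an inverse fitted probability.

In this paper we determine the exponent of that tail in the worst case over the auxiliary variables. It is $\kappa/\Gamma$, where $\kappa\in(1,2]$ depends only on the range of the true response probabilities and $\Gamma$ is the ratio of the extreme weights used in the likelihood. Both ends of the interval $(1,2]$ matter. Because $\kappa<2$ in all cases but one, the mean squared error of the NWA estimator can grow exponentially with the sample size. Because $\kappa>1$, a ratio adjustment after unweighted MLE restores the usual rate for all auxiliary variables. The design weighted likelihood loses the latter property as soon as $\Gamma>\kappa$.

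Sections~\ref{s:frame} and~\ref{s:est} set up the notation and the estimators. Section~\ref{s:tail} gives the tail exponent and Section~\ref{s:mom} its consequences for moments. Section~\ref{s:cal} treats calibration in one and in two steps, and Section~\ref{s:disc} is a discussion. All proofs are in the Appendix.

\section{Framework}\label{s:frame}

A sample $S$ of size $n$ has been drawn from a population of size $N$. Unit $i$ has a design weight $d_i=1/\pi_i$, a value $y_i$ of the variable of interest, and a vector $\xb_i\in\mathbb R^v$ of auxiliary variables with first entry 1. We write $\Yh_\pi=\sum_{i\in S}d_iy_i$ and $\Nh=\sum_{i\in S}d_i$. The response indicator $r_i$ has mean $p_i$, and $S_r=\{i\in S:r_i=1\}$. Except in Result~\ref{r:skew}, probabilities and expectations refer to the response mechanism given $S$. Let $\sigma(u)=1/(1+e^{-u})$. We assume the following.
\begin{enumerate}[({R}1):]
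\item The indicators $r_i$, $i\in S$, are mutually independent.
\item All $p_i$ lie in a fixed interval $I=[p_-,p_+]\subset(0,1)$, possibly a single point.
\item There is a vector $\lambdab^0$ such that $p_i=\sigma(\xb_i^\top\lambdab^0)$ for all $i\in S$.
\end{enumerate}
There is no moment, leverage, or rank condition on the $\xb_i$.

Let $\psi_p(u)=\log(1-p+pe^u)$ be the cumulant generating function of a Bernoulli variable, so that $\psi_p'(u)=\sigma(\logit p+u)$. Our results are expressed through
\begin{equation}\label{e:kappa}
\kappa=\sup\left\{s>0:\ \psi_p(s\delta)\le s\delta\,\psi_p'(\delta)\ \text{ for all }p\in I\text{ and }\delta\in\mathbb R\right\}.
\end{equation}
Lemma~\ref{l:kappa} shows that $1<\kappa\le2$, and that $\kappa=2$ if and only if $I=\{1/2\}$. For orientation, $\kappa$ is approximately 1.97, 1.85, and 1.61 when $I$ is the single point 0.7, 0.9, and 0.99, respectively.

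\section{Estimation}\label{s:est}

Given positive numbers $k_i$ with $\max_ik_i/\min_ik_i\le\Gamma$, MLE maximizes
\[
L(\lambdab)=\sum_{i\in S}k_i\left\{r_i\xb_i^\top\lambdab-\log\left(1+e^{\xb_i^\top\lambdab}\right)\right\}.
\]
There is no maximizer when the data are separated \citep{albert}. As is standard for exponential families \citep{bn}, we define $\ph_i$ as the limit of $\sigma(\xb_i^\top\lambdab)$ along a maximizing sequence. This limit always exists, is positive for respondents, and satisfies
\begin{equation}\label{e:score}
\sum_{i\in S}k_i(r_i-\ph_i)\xb_i=0;
\end{equation}
see Lemma~\ref{l:mle}. The extreme weights that we exhibit all occur on events where an ordinary maximizer exists. The largest nonresponse weight and the NWA estimator are
\[
W=\max_{i\in S_r}\frac1{\ph_i},\qquad \Yh^{mle}=\sum_{i\in S_r}\frac{d_iy_i}{\ph_i}.
\]
The simplest two-step estimator calibrates these weights on the constant by a ratio adjustment:
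\[
\Yh^{two}=\Nh\,\frac{\sum_{i\in S_r}d_iy_i/\ph_i}{\sum_{i\in S_r}d_i/\ph_i}.
\]
These three quantities are set to zero if $S_r$ is empty. The one-step estimator $\Yh^{cal}$ is the NWA estimator with probabilities $\ph_i^{\,cal}=\sigma(\xb_i^\top\lambdab)$, where $\lambdab$ solves
\begin{equation}\label{e:cal}
\sum_{i\in S_r}\frac{d_i\xb_i}{\sigma(\xb_i^\top\lambdab)}=\sum_{i\in S}d_i\xb_i .
\end{equation}

\section{Extreme Weights}\label{s:tail}

Throughout, we put
\[
\alpha=\kappa/\Gamma .
\]

\begin{result}\label{r:upper}
Suppose that (R1)--(R3) hold. There is a constant $C$, depending only on $I$ and $\Gamma$, such that for all $n$, all $v$, all auxiliary variables, and all $t\ge1$,
\[
\Pr(W>t)\le\left\{C\left(1+\frac{\log t}{v}\right)\right\}^{4v}t^{-\alpha}.
\]
\end{result}

The bound does not involve $n$, although $W$ is a maximum over all respondents. One auxiliary variable besides the constant suffices to show that the exponent is exact.

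\begin{result}\label{r:lower}
Let $v\ge2$ and $s>\alpha$. There are constants $c,C>0$ such that, for all $t\ge2$ and $n\ge C\log t$, some sample of size $n$ satisfying (R1)--(R3), with equal response probabilities, has $\Pr(W>t)\ge ct^{-s}$. Consequently,
\[
\sup\Pr(W>t)=t^{-\alpha+o(1)}\qquad(t\to\infty),
\]
where the supremum is over all $n$, $\xb_i$, $k_i$, and $\lambdab^0$ allowed for the given $v$, $I$, and $\Gamma$.
\end{result}

\begin{remark}
The mechanism is a conflict between one outlying respondent and a group of ordinary units. By chance, the group shows a trend that predicts nonresponse for the outlier. The outlier pulls the fitted trend part of the way back, and what is left of it is extrapolated. In~\eqref{e:kappa}, $s\delta$ is the accidental shift of the logit in the group and $\delta$ is the shift left after the fit.
\end{remark}

\begin{remark}\label{rem:mis}
By Result~\ref{r:upper}, $\log W\le C\{v+\log(1/\varepsilon)\}$ with probability at least $1-\varepsilon$. A sufficiently extreme MLE weight is therefore evidence against (R1)--(R3), however skewed the auxiliary variables are. If (R3) is dropped, $W$ can be exponential in $n$ with probability bounded away from zero; see the note after Lemma~\ref{l:ex}. This agrees with the simulations of \citet{hasler}, where extreme MLE weights appear only under misspecification.
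\end{remark}

\section{Moments of the NWA Estimator}\label{s:mom}

From now on, $v\ge2$ is fixed and we add one assumption.
\begin{enumerate}[({D}1):]
\item We have $|y_i|\le1$ for all $i$, and $\max_id_i/\min_id_i\le\Delta$ for a fixed $\Delta\ge1$.
\end{enumerate}
We consider the two usual likelihoods: $k_i=1$, for which $\alpha=\kappa$, and $k_i=d_i$, for which $\alpha=\kappa/\Delta$. The worst-case moment of order $s$ of the nonresponse error of an estimator $\Yh$ is
\[
\mathcal M_{n,s}(\Yh)=\sup\E\left|\frac{\Yh-\Yh_\pi}{\Nh}\right|^s,
\]
the supremum being over all samples of size $n$ that satisfy (R1)--(R3) and (D1). An upper bound on $\mathcal M_{n,s}$ remains valid after averaging over any sampling design that produces such samples.

\begin{result}\label{r:mom}
For each $s>0$ there are constants $c,C>0$ such that, for all large $n$,
\begin{align*}
\mathcal M_{n,s}(\Yh^{mle})&\le Cn^{-s/2}&&\text{if }s<\alpha,\\
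\mathcal M_{n,s}(\Yh^{mle})&\le Cn^{4v+1}&&\text{if }s=\alpha,\\
e^{cn}\le\mathcal M_{n,s}(\Yh^{mle})&\le e^{Cn}&&\text{if }s>\alpha.
\end{align*}
The lower bound holds with $y_i=1$ for all $i$. If $\alpha<1$, the worst-case bias of $\Yh^{mle}/\Nh$ is also at least $e^{cn}$.
\end{result}

Thus the worst-case mean squared error is exponential unless $I=\{1/2\}$ and $\Gamma=1$. The sample used in the proof is built for the purpose. The next result shows that the same growth occurs with common models for a size variable.

\begin{result}\label{r:skew}
Let $\xb_i=(1,X_i)^\top$, where the population values $X_i$ are independent with a common density $f$ such that $\E|X|^3<\infty$ and $t^{-1}\log f(t)\to0$ as $t\to+\infty$. Let $S$ be a simple random sample without replacement, and let $p_i=p\in(0,1)$ and $k_i=y_i=1$. Suppose that $s>2$, or that $s=2$ and
\[
(2p-1)\,\E(X-\E X)^3>0 .
\]
Then there is $c>0$ such that $\E|\Yh^{mle}/N-1|^s\ge e^{cn}$ for all large $n$. Here the expectation is over the population, the sample, and the response.
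\end{result}

\begin{remark}
The case $s=2$ covers every $p>1/2$ when $X$ is lognormal, Weibull with shape less than 1, or Pareto with index greater than 3. In the first two examples $X$ has moments of all orders. With the true probabilities, the mean squared error is $(1-p)/(np)$. The efficiency gain of \citet{kim} concerns the linearized estimator and is not contradicted. It does not, however, transfer to the mean squared error of $\Yh^{mle}$, even when all moments of $X$ are finite.
\end{remark}

\section{Calibration in One Step and in Two Steps}\label{s:cal}

The first coordinate of~\eqref{e:cal} gives $1/\ph_i^{\,cal}\le\Delta n$ for every respondent. Calibrated weights are thus never exponentially large. Unlike MLE weights, they can be of order $n$ with a probability that does not vanish.

\begin{result}\label{r:cal}
For each $p\in I$ there are samples satisfying (R1)--(R3) and (D1), with $p_i=p$ and equal design weights, for which the following holds on an event with probability tending to $p(1-p)$. Equation~\eqref{e:cal} has a solution, one respondent has $1/\ph_i^{\,cal}>(1-p)n/2$, and $(\Yh^{cal}-\Yh_\pi)/\Nh=(1-p)/2$.
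\end{result}

The same example applies to calibration at the population level when the population total of $\xb_i$ equals the right-hand side of~\eqref{e:cal}. The two-step estimator inherits the rarity of large weights from MLE and boundedness from calibration.

\begin{result}\label{r:two}
If $\alpha>1$, there are constants $c,C>0$ such that, for all large $n$,
\[
c/n\le\mathcal M_{n,2}(\Yh^{two})\le C/n.
\]
If $\alpha\le1$, then $\mathcal M_{n,2}(\Yh^{two})=n^{-\alpha+o(1)}$.
\end{result}

\begin{table}[htb]
\centering
\caption{Order of the worst-case mean squared error when $I\ne\{1/2\}$.\label{t:sum}}
\medskip
\begin{tabular}{lc}
\toprule
Estimator&$\mathcal M_{n,2}$\\
\midrule
MLE, $k_i=1$ or $k_i=d_i$&exponential in $n$\\
One-step calibration&bounded away from 0\\
Two steps, $k_i=1$&$n^{-1}$\\
Two steps, $k_i=d_i$, $\Delta<\kappa$&$n^{-1}$\\
Two steps, $k_i=d_i$, $\Delta\ge\kappa$&$n^{-\kappa/\Delta+o(1)}$\\
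\bottomrule
\end{tabular}
\end{table}

\begin{remark}
Table~\ref{t:sum} provides a criterion for choosing $k_i$. With $k_i=1$, the bias of $\Yh^{mle}/\Nh$ is $O(n^{-1/2})$ and the mean squared error of $\Yh^{two}/\Nh$ is $O(n^{-1})$, whatever the auxiliary variables. With $k_i=d_i$, both guarantees hold if $\Delta<\kappa$ and both fail if $\Delta>\kappa$. Allowing design weights to differ by a factor greater than 2 is always enough for failure. The offending unit has an outlying auxiliary value and the smallest design weight, as a large business in a take-all stratum would.
\end{remark}

\section{Discussion}\label{s:disc}

Under a correct logistic model, MLE weights obey a tail bound that is free of the auxiliary variables and of the sample size, with exact exponent $\kappa/\Gamma$. This one number determines 1) which moments of the NWA estimator can explode, 2) when its bias can explode, and 3) the worst-case rate of the two-step estimator. The results support fitting the response model without design weights and then rescaling the weights.

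They are worst-case statements and do not rank the methods in a given regular population. They also leave aside the protection that calibration and design weights may give against misspecification. The exponential moments come from exponentially rare events, which a simulation of ordinary size is unlikely to reveal. The slower rate in Result~\ref{r:two} comes from events that are only polynomially rare. We have not optimized the constants, and we do not determine the exact order of the boundary moment $s=\alpha$.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We begin with four lemmas and the proof of Result~\ref{r:upper}. We then construct the extremal sample and prove the other results. Write $\psi_j=\psi_{p_j}$, $\phi(\delta)=\min(\delta^2,1)$, and
\[
K_p(\delta)=\delta\psi_p'(\delta)-\psi_p(\delta).
\]
This is the Kullback--Leibler divergence of a Bernoulli law with mean $\psi'_p(\delta)$ from one with mean $p$. Constants $c,C$ may change from line to line. Up to the end of the proof of Result~\ref{r:upper} they depend only on $I$ and $\Gamma$. Afterwards they may also depend on $v$, $\Delta$, and $s$.

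\begin{lemma}\label{l:kappa}
There is $c_0\in(0,1]$ such that $K_p(\delta)\ge c_0\phi(\delta)$ for all $p\in I$ and all $\delta$. The inequality in~\eqref{e:kappa} holds for every $s\in[0,\kappa]$. Moreover $1<\kappa\le2$, with $\kappa=2$ if and only if $I=\{1/2\}$.
\end{lemma}

\begin{proof}
Uniformly in $p\in I$, we have $ce^{-|u|}\le\psi_p''(u)\le Ce^{-|u|}$. The first claim follows from $K_p(\delta)=\int_0^\delta u\psi_p''(u)\,du$. The function $h(s)=\psi_p(s\delta)-s\delta\psi_p'(\delta)$ is convex and continuous with $h(0)=0$, which gives the second claim.

We have $h(1)=-K_p(\delta)$, $h'(1)=0$, and $h''(s)=\delta^2\psi_p''(s\delta)\le C\phi(\delta)$ for $s\ge1$. Hence $h(s)\le\{-c_0+C(s-1)^2\}\phi(\delta)$ for $s\ge1$, and $\kappa>1$. As $\delta\to0$,
\[
h(s)=p(1-p)\left\{\left(\frac{s^2}2-s\right)\delta^2+(1-2p)\left(\frac{s^3}6-\frac s2\right)\delta^3\right\}+O(\delta^4).
\]
The quadratic term shows that $\kappa\le2$. If $I$ contains some $p\ne1/2$, the cubic term shows that the inequality fails at $s=2$, so $\kappa<2$. If $p=1/2$, put $\tau=|\tanh(\delta/2)|$. Then
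\[
h(2)=\log\cosh\delta-\delta\tanh(\delta/2)=2\{\operatorname{artanh}(\tau^2)-\tau\operatorname{artanh}\tau\}\le0,
\]
because $\operatorname{artanh}$ is convex on $[0,1)$ and vanishes at 0.
\end{proof}

\begin{lemma}\label{l:mle}
Along every maximizing sequence of $L$, the fitted probabilities converge to the same limits $\ph_i$. These satisfy~\eqref{e:score}, and $W\le2^{\Gamma n}$.
\end{lemma}

\begin{proof}
With $m_i=(2r_i-1)\xb_i^\top\lambdab$, we have $L=-\sum_ik_i\log(1+e^{-m_i})$. Along a maximizing sequence the $m_i$ are bounded below, so subsequential limits exist in $(-\infty,\infty]^n$. The function $\log(1+e^{-m})$, extended by 0 at $+\infty$, is strictly midpoint convex on $(-\infty,\infty]$. If two maximizing sequences had different limits, the value of $L$ at their midpoints would eventually exceed $\sup L$. The limit is therefore unique. Since $L$ is bounded above and has a Lipschitz gradient, the gradient tends to zero along a maximizing sequence, which gives~\eqref{e:score}. Finally, for a respondent, $k_i\log\ph_i\ge\sup L\ge L(0)=-\sum_jk_j\log2$.
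\end{proof}

The next lemma confines the units that can be badly fitted to a small deterministic set. A structural result of this kind appears in \citet{clarkson}.

\begin{lemma}\label{l:set}
For each $R\ge1$ there is a set $J_R\subset S$, determined by the $\xb_j$, with $|J_R|\le2v^2R$ and the following property. If $\sum_j\phi(\xb_j^\top\thetab)\le R$, then $|\xb_i^\top\thetab|<1$ for all $i\notin J_R$.
\end{lemma}

\begin{proof}
Repeat the following operation $\lfloor vR\rfloor+1$ times: among the remaining units, remove a set $B$ whose vectors form a basis of largest volume of the span of the remaining vectors. Let $J_R$ be the set of removed units. Suppose that $i\notin J_R$ and $|\xb_i^\top\thetab|\ge1$. By Cramer's rule, $\xb_i$ has coordinates in $[-1,1]$ in each removed basis. Thus $\sum_{j\in B}\min(|\xb_j^\top\thetab|,1)\ge1$, and $\sum_{j\in B}\phi(\xb_j^\top\thetab)\ge1/v$ by the Cauchy--Schwarz inequality. Adding over the disjoint sets $B$ gives a total greater than $R$.
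\end{proof}

We also need a bound on a likelihood ratio. The general bound of \citet{cpz} is $(en/v)^ve^{-u}$. Here we must keep the factor $e^{-u}$ and remove $n$, which is possible under (R2). The proof combines the counting of cells in hyperplane arrangements, also used by these authors, the Gaussian mixture bound of \citet{kakade}, and the leverage identity for uniform subsamples of \citet{cohen}. Mixtures that depend on the covariates are used for logistic regression by \citet{qian}.

\begin{lemma}\label{l:lr}
Suppose that (R1) and (R2) hold and let $\zb_j\in\mathbb R^v$ be arbitrary. Put
\[
\ell(\thetab)=\sum_j\{r_j\zb_j^\top\thetab-\psi_j(\zb_j^\top\thetab)\}.
\]
Then $\Pr(\sup\ell>u)\le\{C(1+u/v)\}^{3v}e^{-u}$ for all $u\ge0$.
\end{lemma}

\begin{proof}
Let $P_{\thetab}$ be the law of independent indicators with means $\psi_j'(\zb_j^\top\thetab)$. Then $P_0$ is the true law and $\ell(\thetab)=\log\{P_{\thetab}(r)/P_0(r)\}$. Put $R=2v+u/c_0$ and $\Theta=\{\thetab:\sum_j\phi(\zb_j^\top\thetab)\le R\}$.

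\emph{Step 1: reduction.} If $\ell(\thetab')>u$, some $\thetab$ on the segment from 0 to $\thetab'$ has $\ell(\thetab)=u$. By concavity $\thetab^\top\nabla\ell(\thetab)\ge0$, so
\[
\sum_jK_{p_j}(\zb_j^\top\thetab)=\ell(\thetab)-\thetab^\top\nabla\ell(\thetab)\le u,
\]
and $\thetab\in\Theta$ by Lemma~\ref{l:kappa}. It suffices to construct a probability $Q$ such that
\begin{equation}\label{e:Q}
Q(r)\ge(CR/v)^{-3v}P_{\thetab}(r)\quad\text{for all }r\text{ and all }\thetab\in\Theta.
\end{equation}
Indeed, every $r$ with $\sup\ell>u$ then has $P_0(r)\le(CR/v)^{3v}e^{-u}Q(r)$, and we sum over such $r$.

\emph{Step 2: a law $Q_B$ for each set of units $B$.} With $^+$ denoting the pseudo-inverse, let
\[
\Gb_B=\sum_{j\in B}\zb_j\zb_j^\top,\qquad h_j=\zb_j^\top\Gb_{B\cup\{j\}}^+\zb_j\in[0,1],\qquad H=\sum_jh_j,\qquad\omega=1+\frac Hv.
\]
The set $J=\{j:h_j>1/2\}$ has at most $2H$ elements. If $j\notin J$, then $\zb_j$ is in the range of $\Gb_B$, since otherwise $h_j=1$. Moreover $\zb_j^\top\Gb_B^+\zb_j\le h_j/(1-h_j)\le2h_j$ by the Sherman--Morrison formula. We treat $J$ and its complement separately.

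Let $M=\lceil2\omega\rceil\le3\omega$, so that $|J|\le Mv$. For $j\in J$, round a mean $\psi_j'(\zb_j^\top\thetab)$ lying in $[l/M,(l+1)/M)$ to $(l+1)/(M+1)$. This multiplies the probability of either outcome by at least $M/(M+1)$, and hence the joint probability on $J$ by at least $e^{-v}$. The rounded means are determined by the membership of $\thetab$ in at most $M^2v$ closed half-spaces of $\mathbb R^v$. They therefore take at most $\sum_{l\le v}\binom{M^2v}{l}\le(eM^2)^v$ joint values. The average $Q'$ of the corresponding product laws is at least $(9e^2\omega^2)^{-v}$ times the marginal of $P_{\thetab}$ on $J$, for every $\thetab$.

For the units outside $J$, let $F(\xib)$ be the log-probability of their indicators under the parameter $(\Gb_B^+)^{1/2}\xib$. Let $Q''=\E e^{F(\xib)}$, with $\xib$ standard normal in $\mathbb R^v$. Because these $\zb_j$ lie in the range of $\Gb_B$, the marginal of $P_{\thetab}$ outside $J$ is $e^{F(\xib_0)}$, where $\xib_0=\Gb_B^{1/2}\thetab$. Since $\psi_j''\le1/4$, the matrix $-\nabla^2F$ is bounded everywhere by a fixed positive semidefinite matrix of trace at most $H/2$. Let $\nu$ be the normal law with mean $\xib_0$ and covariance $\omega^{-1}$ times the identity. Then $\E_\nu F\ge F(\xib_0)-H/(4\omega)\ge F(\xib_0)-v/4$. The divergence of $\nu$ from the standard normal law is at most $\|\xib_0\|^2/2+(v/2)\log\omega$. Changing measure to $\nu$ and applying Jensen's inequality gives
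\[
\log Q''\ge F(\xib_0)-\frac v4-\frac12\thetab^\top\Gb_B\thetab-\frac v2\log\omega .
\]
The product law $Q_B=Q'\otimes Q''$ does not depend on $\thetab$ and satisfies
\begin{equation}\label{e:QB}
Q_B(r)\ge\exp\left\{-3v\log(C\omega)-\tfrac12\thetab^\top\Gb_B\thetab\right\}P_{\thetab}(r)\quad\text{for all }r,\thetab.
\end{equation}

\emph{Step 3: averaging over $B$.} Include each unit in $B$ independently with probability $\rho=v/R\le1/2$, and let $Q=\E Q_B$. Fix $\thetab\in\Theta$. The set $A=\{j:|\zb_j^\top\thetab|>1\}$ has at most $R$ elements, so $B$ avoids $A$ with probability at least $e^{-2v}$. Let $\E'$ be the expectation given this event. Then $\E'\thetab^\top\Gb_B\thetab\le\rho R=v$. The value of $h_j$ does not depend on whether $j\in B$, and so
\[
\rho\,\E'\sum_{j\notin A}h_j=\E'\sum_{j\in B}h_j=\E'\operatorname{rank}\Gb_B\le v.
\]
Hence $\E'H\le v/\rho+|A|\le2R$. Applying Jensen's inequality to the exponential and then to the logarithm in~\eqref{e:QB}, we get
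\[
Q(r)\ge e^{-2v-v/2}\{C(1+2R/v)\}^{-3v}P_{\thetab}(r),
\]
which implies~\eqref{e:Q}.
\end{proof}

\begin{proof}[Proof of Result~\ref{r:upper}]
Rescale the $k_j$ to lie in $[1/\Gamma,1]$. Let $\Lambda$ be the supremum in Lemma~\ref{l:lr} for $\zb_j=k_j\xb_j$, and let $\Lambda_i$ be the same supremum with unit $i$ left out.

For $\varepsilon>0$, let $\lambdab_\varepsilon$ maximize $L(\lambdab)-\varepsilon\|\lambdab-\lambdab^0\|^2/2$. Put $\delta_j=\xb_j^\top(\lambdab_\varepsilon-\lambdab^0)$ and $q_j=\sigma(\xb_j^\top\lambdab_\varepsilon)=\psi_j'(\delta_j)$. As $\varepsilon\to0$ we have $L(\lambdab_\varepsilon)\to\sup L$, so $q_j\to\ph_j$. Multiplying the first-order condition by $\lambdab_\varepsilon-\lambdab^0$ gives
\begin{equation}\label{e:foc}
\sum_jk_j(r_j-q_j)\delta_j\ge0 .
\end{equation}
We draw two consequences. First, $\psi_j(k_j\delta_j)\le k_j\psi_j(\delta_j)$ by convexity. With~\eqref{e:foc} and Lemma~\ref{l:kappa}, this gives
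\begin{equation}\label{e:global}
\Lambda\ge\sum_jk_j\{r_j\delta_j-\psi_j(\delta_j)\}\ge\sum_jk_jK_{p_j}(\delta_j)\ge\frac{c_0}\Gamma\sum_j\phi(\delta_j).
\end{equation}
Second, let $i$ be a respondent and put $s_j=\alpha k_j/k_i\le\kappa$. Multiply~\eqref{e:foc} by $\alpha/k_i$ and use the inequality in~\eqref{e:kappa}:
\begin{equation}\label{e:key}
\alpha(1-q_i)(-\delta_i)\le\sum_{j\ne i}s_j\delta_j\{r_j-\psi_j'(\delta_j)\}\le\sum_{j\ne i}\{r_js_j\delta_j-\psi_j(s_j\delta_j)\}\le\Lambda_i .
\end{equation}
The last step holds because $s_j\delta_j=\zb_j^\top\thetab$ for $\thetab=\alpha(\lambdab_\varepsilon-\lambdab^0)/k_i$.

Let $u=\alpha\{\log(p_-t)-1\}$. We may assume $u\ge1$, since bounded values of $t$ are covered by enlarging $C$. If $W>t$, some respondent $i$ has $1/q_i>t$ for small $\varepsilon$. From
\begin{equation}\label{e:w}
\frac1{q_i}=1+\frac{1-p_i}{p_i}e^{-\delta_i}\le\frac{\max(1,e^{-\delta_i})}{p_-}
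\end{equation}
we get $-\delta_i>\log(p_-t)>1$. Then~\eqref{e:key} yields $\Lambda_i>\alpha(1-1/t)\log(p_-t)\ge u$. If in addition $\Lambda\le u$, then~\eqref{e:global} and Lemma~\ref{l:set} show that $i\in J_R$, where $R=\Gamma u/c_0$. By Lemma~\ref{l:lr},
\[
\Pr(W>t)\le\Pr(\Lambda>u)+\sum_{i\in J_R}\Pr(\Lambda_i>u)\le(1+2v^2R)\{C(1+u/v)\}^{3v}e^{-u}.
\]
To conclude, note that $1+2v^2R\le\{C(1+u/v)\}^v$, $u\le2\log t$, and $e^{-u}\le Ct^{-\alpha}$.
\end{proof}

The following construction gives the lower bounds.

\begin{lemma}\label{l:ex}
Let $s>\alpha$. There are constants $g,K,M>0$ with $K<sg$ and the following property. For all integers $m\ge M$ and $n\ge Mm$, there is a sample of size $n$ with $v=2$, equal response probabilities in $I$, $k_n=1$, and $k_j=\Gamma$ for $j<n$, such that with probability at least $e^{-Km}$,
\[
r_n=1,\qquad1/\ph_n\ge e^{gm},\qquad1/\ph_j\le M\quad(j<n).
\]
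\end{lemma}

\begin{proof}
Since $s\Gamma>\kappa>1$, there are $p\in I$ and $\delta\ne0$ with $\psi_p(s\Gamma\delta)>s\Gamma\delta\psi_p'(\delta)$. Put
\[
q=\psi_p'(\delta),\qquad q^*=\psi_p'(s\Gamma\delta),\qquad g_0=\Gamma\delta(q^*-q)>0.
\]
Then $K_0=K_p(s\Gamma\delta)=s\Gamma\delta q^*-\psi_p(s\Gamma\delta)<sg_0$. Choose $g\in(0,g_0)$ and $K>K_0$ with $K<sg$.

Give the nonconstant auxiliary variable the value 0 for $n_0=n-m-1$ units, the value 1 for $m$ units, and the value $z=\Gamma m(q-q^*)=-g_0m/\delta$ for unit $n$. Take $\lambdab^0=(\logit p,0)^\top$. Let $T_0$ and $T_1$ count the respondents in the two groups, and consider the event
\[
\mathcal A=\left\{r_n=1,\ |T_0-n_0p|\le\sqrt{n_0},\ |T_1-mq^*|\le\sqrt m\right\}.
\]
The condition on $T_0$ has probability at least $3/4$ by Chebyshev's inequality. By Stirling's formula, $\Pr(T_1=\lfloor mq^*\rfloor)=\exp\{-K_0m+O(\log m)\}$. Thus $\Pr(\mathcal A)\ge e^{-Km}$ if $M$ is large.

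Let $\ph_{(0)}$ and $\ph_{(1)}$ be the fitted probabilities in the two groups. On $\mathcal A$, Equation~\eqref{e:score} gives
\[
\ph_{(0)}=\frac{T_0}{n_0}+\frac{(1-z)(1-\ph_n)}{\Gamma n_0},\qquad \ph_{(1)}=\frac{T_1}m+(q-q^*)(1-\ph_n).
\]
Let $o(1)$ denote terms that tend to zero as $M\to\infty$, uniformly in $m$ and $n$. Then $\ph_{(0)}=p+o(1)$, and $\ph_{(1)}$ is within $o(1)$ of the interval with endpoints $q$ and $q^*$. Both are bounded away from 0 and 1, which proves the claim for $j<n$. Their logits satisfy $\eta_0=\logit p+o(1)$ and $(\eta_1-\eta_0)/\delta\ge1-o(1)$. Since the fitted logit is affine in the auxiliary variable,
\[
\log(1/\ph_n)\ge-\eta_0-z(\eta_1-\eta_0)\ge g_0m\{1-o(1)\}-C\ge gm
\]
for $M$ large.
\end{proof}

The construction extends to $v>2$ by adding variables equal to zero. If the second group responds with probability $q^*$ instead of $p$, then $\Pr(\mathcal A)\ge9p/16$. Taking $m=\lfloor n/M\rfloor$ justifies the statement on misspecification in Remark~\ref{rem:mis}.

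\begin{proof}[Proof of Result~\ref{r:lower}]
Apply Lemma~\ref{l:ex} with $m=\max(\lceil M\rceil,\lfloor g^{-1}\log t\rfloor+1)$. Then $\Pr(W>t)\ge e^{-Km}\ge ct^{-K/g}\ge ct^{-s}$. The last claim follows from Result~\ref{r:upper} and from letting $s$ decrease to $\alpha$.
\end{proof}

\begin{proof}[Proof of Result~\ref{r:mom}]
We return to the notation of the proof of Result~\ref{r:upper}. Since $|q_j-p_j|\le\phi(\delta_j)^{1/2}$, we have $|1/q_j-1/p_j|\le\phi(\delta_j)^{1/2}/(p_-q_j)$. If $|\delta_j|\le1$, then $1/q_j\le e/p_-$ by~\eqref{e:w}. The number of other units is at most $\sum_j\phi(\delta_j)$. Using the Cauchy--Schwarz inequality and~\eqref{e:global}, and letting $\varepsilon\to0$, we get
\[
\sum_{j\in S_r}\left|\frac1{\ph_j}-\frac1{p_j}\right|\le C\left(\sqrt{n\Lambda}+W\Lambda\right).
\]
As $d_j/\Nh\le\Delta/n$, it follows that
\begin{equation}\label{e:err}
\left|\frac{\Yh^{mle}-\Yh_\pi}{\Nh}\right|\le Z+C\frac{W\Lambda}n,\qquad
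Z=\left|\sum_{j\in S}\frac{d_jy_j}{\Nh}\left(\frac{r_j}{p_j}-1\right)\right|+C\sqrt{\frac\Lambda n}.
\end{equation}
By Lemma~\ref{l:lr}, each moment of $\Lambda$ is bounded uniformly over samples. By Result~\ref{r:upper}, so is each moment of $W$ of order less than $\alpha$. Independence of the $r_j$ and H\"older's inequality give, respectively,
\begin{equation}\label{e:mom}
\E Z^2\le C/n,\qquad\E(W\Lambda)^s\le C\quad(0<s<\alpha).
\end{equation}
Since $\alpha\le2$, this settles the case $s<\alpha$.

The error in~\eqref{e:err} is also at most $W+1$, and $W\le2^{\Gamma n}$. This gives the upper bound for $s>\alpha$. For $s=\alpha$, integrating the bound of Result~\ref{r:upper} up to $2^{\Gamma n}$ gives $\E W^\alpha\le Cn^{4v+1}$.

For the lower bound, use Lemma~\ref{l:ex} with $m=\lfloor n/M\rfloor$, $y_j=1$, and $d_j$ proportional to $k_j$. With probability at least $e^{-Km}$, the error $(\Yh^{mle}-\Yh_\pi)/\Nh$ is at least $e^{gm}/(\Delta n)-1$. Since $sg>K$, its moment of order $s$ is at least $e^{cn}$. The error is always at least $-1$, so the choice $s=1$ bounds the bias from below when $\alpha<1$.
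\end{proof}

\begin{proof}[Proof of Result~\ref{r:skew}]
Translating $X$ changes neither the fitted probabilities nor the assumptions, so let $\E X=0$. Define $q_b(x)=\sigma\{a(b)-bx\}$, where $a(b)$ is determined by $\E q_b(X)=p$, and put $\mu(b)=-\E\{Xq_b(X)\}$. By the implicit function theorem and $\E|X|^3<\infty$, both $a$ and $\mu$ are twice continuously differentiable. We find $a'(0)=0$, $\mu(0)=0$, and
\[
\mu'(0)=p(1-p)\E X^2>0,\qquad\mu''(0)=p(1-p)(2p-1)\E X^3 .
\]
Let $\mathcal K(b)$ be the expected divergence of a Bernoulli law with mean $q_b(X)$ from one with mean $p$. Because $\E\,\partial_bq_b(X)=0$,
\[
\mathcal K'(b)=\E\left[\{a(b)-bX-\logit p\}\,\partial_bq_b(X)\right]=b\mu'(b).
\]
Put $\zeta=\mu(sb)-\mu(b)$. Integration by parts gives, as $b\downarrow0$,
\begin{align*}
sb\zeta-\mathcal K(sb)&=\int_0^{sb}\mu(u)\,du-sb\mu(b)\\
&=\left(\frac{s^2}2-s\right)\mu'(0)b^2+\left(\frac{s^3}6-\frac s2\right)\mu''(0)b^3+o(b^3).
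\end{align*}
Under either hypothesis we can fix $b>0$ such that $\zeta>0$ and $sb\zeta>\mathcal K(sb)$.

Under the true law $P$, the sampled pairs $(X_j,r_j)$, $j=1,\dots,n$, are independent and identically distributed. Define a law $\widetilde P$ under which they are still independent, as follows. For $j<n$, $X_j$ has density $f$ and $r_j$ has conditional mean $q_{sb}(X_j)$. The last pair has its true law conditioned on $\{r_n=1,\ \zeta n\le X_n\le\zeta n+1\}$. The assumption on $f$ shows that this event has probability $e^{-o(n)}$. By the law of large numbers, $n^{-1}\log(d\widetilde P/dP)\to\mathcal K(sb)$ in $\widetilde P$-probability.

For each fixed $\lambdab=(\gamma,-\beta)^\top$, the quantity $L(\lambdab)/n$ converges in $\widetilde P$-probability to
\[
\E\left\{q_{sb}(X)(\gamma-\beta X)-\log\left(1+e^{\gamma-\beta X}\right)\right\}-\zeta\max(\beta,0).
\]
This function is strictly concave. Its partial derivatives at $(\gamma,\beta)=(a(b),b)$ are $p-p=0$ and $\mu(sb)-\mu(b)-\zeta=0$, so this point is its unique maximizer. When concave random functions on a Euclidean space converge pointwise in probability to a function with a unique maximizer, their maximizers exist with probability tending to one and converge to it \citep[Theorem 2.7]{newey}. Hence $n^{-1}\log(1/\ph_n)\to b\zeta$ in $\widetilde P$-probability.

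For $\varepsilon>0$, the event
\[
\left\{r_n=1,\ 1/\ph_n\ge e^{n(b\zeta-\varepsilon)},\ d\widetilde P/dP\le e^{n\{\mathcal K(sb)+\varepsilon\}}\right\}
\]
thus has $\widetilde P$-probability tending to one. Its $P$-probability is at least $\frac12e^{-n\{\mathcal K(sb)+\varepsilon\}}$ for large $n$. On this event $\Yh^{mle}/N\ge e^{n(b\zeta-\varepsilon)}/n$. The result follows on taking $(s+1)\varepsilon<sb\zeta-\mathcal K(sb)$.
\end{proof}

\begin{proof}[Proof of Result~\ref{r:cal}]
Give the nonconstant auxiliary variable the value 1 for unit 1, the value $z=(1-p)n/2$ for unit 2, and the value 0 for the others. Let $y$ be the indicator of unit 1, and let $T_0$ count the respondents among units $3,\dots,n$. The event $\{r_1=1,\ r_2=0,\ 0<T_0<n-1-z\}$ has probability tending to $p(1-p)$. On it, Equation~\eqref{e:cal} requires the nonresponse weight $1+z$ for unit 1 and $(n-1-z)/T_0$ for the other respondents. Both exceed 1, so they are attained by a choice of the two logistic parameters. The error is $z/n=(1-p)/2$.
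\end{proof}

\begin{proof}[Proof of Result~\ref{r:two}]
Let $e_j=y_j-\Yh_\pi/\Nh$, so that $|e_j|\le2$ and $\sum_{j\in S}d_je_j=0$. The error $D=(\Yh^{two}-\Yh_\pi)/\Nh$ always satisfies $|D|\le2$. If $S_r$ is not empty,
\[
D=\frac{\Nh^{-1}\sum_{j\in S_r}d_je_j/\ph_j}{\Nh^{-1}\sum_{j\in S_r}d_j/\ph_j}.
\]
The denominator is at least $\Nh^{-1}\sum_{j\in S_r}d_j$. By Chebyshev's inequality, it exceeds $p_-/2$ outside an event of probability at most $C/n$. We bound the numerator by applying~\eqref{e:err} to the variable $e_j/2$. For $0<s<\alpha$, the bounds~\eqref{e:mom} give
\[
\E D^2\le\frac Cn+C\,\E\min\left(\frac{W\Lambda}n,1\right)^2\le\frac Cn+\frac{C\,\E(W\Lambda)^s}{n^s}\le\frac Cn+\frac C{n^s}.
\]
The upper bounds follow by taking $s=1$ if $\alpha>1$, and $s$ arbitrarily close to $\alpha$ otherwise.

For the lower bound $c/n$, take equal design weights, equal vectors $\xb_j$, and $y_j=(-1)^j$. Given its size $n_r\ge1$, the set $S_r$ is a simple random sample from $S$, and $D$ is the error of its mean. Thus $\E(D^2\mid n_r)\ge c(1/n_r-1/n)$, and $1\le n_r\le(1+p_+)n/2$ with probability tending to one.

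Finally, let $s>\alpha$. Use Lemma~\ref{l:ex} with $m=\lceil g^{-1}\log n\rceil$, with $d_j$ proportional to $k_j$, and with $y$ the indicator of unit $n$. With probability at least $cn^{-s}$, this unit responds and has nonresponse weight at least $n$, while all others have nonresponse weight at most $M$. Then $\Yh^{two}/\Nh\ge1/(1+\Delta M)$, whereas $\Yh_\pi/\Nh\le1/n$. Hence $\E D^2\ge cn^{-s}$ for large $n$. Letting $s$ decrease to $\alpha$ completes the proof.
\end{proof}

\end{document}
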